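\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{When the Exponential Mechanism Obeys a Central Limit Theorem\\
in Hilbert Space, with Applications to Functional PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential mechanism turns an empirical risk into an estimator that satisfies Differential Privacy (DP). In a Hilbert space, its noise is known to be asymptotically Gaussian for some losses and base measures and not for others. We ask when a good choice exists. For the mean of records in a set $K$, we show that the smallest asymptotic mean squared noise over all losses, base measures and post-processings is $w(K)^2/(n\ep)$ up to universal constants, where $w(K)$ is the Gaussian width. Some choice has root-$n$ noise if and only if $K$ is a GB-set in the sense of Dudley. Some choice obeys a Central Limit Theorem if and only if $K$ is a GC-set. The positive results use one convex loss and one truncated Gaussian process base measure for all sample sizes. The same conditions are sufficient for functional principal component analysis, and necessary for the first component when $K$ is convex and symmetric.
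\end{abstract}

\section{Introduction}
Individuals are now routinely described by curves, images and other high resolution records, and summaries of such records can disclose a great deal about them. \emph{Differential Privacy} (DP), due to \citet{DMNS}, limits this disclosure. A standard way to achieve it is the \emph{exponential mechanism} of \citet{MT}. In statistical work its objective is usually an empirical risk, so that one draws $b$ from a density proportional to
\[
\exp\Big\{-\sum_{i=1}^n \ell(X_i,b)\Big\}
\]
with respect to a base measure $\nu$. The scale of the loss $\ell$ is set by the privacy budget $\ep$.

\citet{AKRS} carried this mechanism to Hilbert spaces, using a Gaussian process for $\nu$. They gave a Central Limit Theorem (CLT) for its noise when the inverse Hessian of the objective is trace class. They also pointed out that the CLT fails for the sample mean under squared error loss. A roughness penalty restores it, at the price of changing the estimator.

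These are statements about particular objectives. However, the loss and the base measure are ours to design. What a problem fixes is the estimator and the set $K$ of possible records. This suggests the following question: \emph{for which sets $K$ do there exist a loss and a base measure under which the exponential mechanism obeys a CLT, and how small can its noise be?}

In this paper we answer the question for the sample mean $\bar X$ and every bounded set $K$. The answer is given by the Gaussian width $w(K)$. If $\tilde m$ denotes the released mean, then
\[
\frac{w(K)^2}{2\ep}\ \le\ \inf\ \liminf_{n\to\infty}\ \sup_{X\in K^n} n\,\E\|\tilde m-\bar X\|^2\ \le\ \frac{480\,w(K)^2}{\ep},
\]
where the infimum is over all $\ep$-DP mechanisms of the above form and all post-processings. Root-$n$ noise is possible exactly when white noise indexed by $K$ has bounded paths, and a CLT is possible exactly when it has uniformly continuous paths on the compact closure of $K$. In both cases the base measure can be a truncated Gaussian process. Thus the kind of base measure proposed by \citet{AKRS} is optimal up to a constant, provided that the loss is adapted to $K$. We then extend both criteria to functional principal component analysis (FPCA).

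{\bfseries Related Work: }The closest work is \citet{AKRS}, whose FPCA mechanism extends that of \citet{CSS}. In finite dimensions, the inflated variance of a private posterior sample was studied by \citet{WFS} and \citet{FGWC}. It can be avoided by giving up the empirical risk form \citep{RA}, or by relaxing $\ep$-DP to Gaussian DP \citep{GLL,CCA}. These limit theorems all start from a given objective. Noise-adding mechanisms for functions \citep{HRW,MRS,LR} require the differences of the summary to lie in a Cameron--Martin ball of a trace class covariance, which is strictly stronger than our condition (Example \ref{ex:besov}).

Gaussian width is familiar in private query release. In finite dimensions, \citet{N} attains error of order $w(K)/\sqrt{n\ep}$ under $\ep$-DP by a random projection followed by noise addition. So the order of our upper bound is not new among all mechanisms. What is new is that one draw from the exponential mechanism attains it, with a Gaussian limit, and that no empirical risk does better for any $K$. \citet{KN} use the width to bound sample complexity from below for general mechanisms, and \citet{NT} treat unbiased ones. Our lower bound allows bias, and it is false for general mechanisms (Example \ref{ex:general}).

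We borrow several tools. Smoothing a support function by a Gaussian, and bounding the trace of its Hessian by the width, comes from online learning \citep{ALST}. The concentration argument in Theorem \ref{thm:clt} follows \citet{M}. The lower bound combines an inequality in the style of van Trees \citep{GL} with the martingale of \citet{Ba}, in the multivariate form of \citet{BBHK}. A related use of Brownian martingales and Gaussian width appears in \citet{El}.

{\bfseries Organization: }Section \ref{s:dp} collects the definitions. Section \ref{s:upper} constructs the mechanism and proves its CLT, and Section \ref{s:lower} proves the converse. Section \ref{s:pca} treats principal components. Section \ref{s:disc} closes with limitations and open questions.

\section{Differential Privacy and Gaussian Width}\label{s:dp}
Throughout, $\ep>0$ is fixed, $\mcH$ is a real separable Hilbert space, and $K\subset\mcH$ is a bounded set with at least two points. A database is an element of $K^n$. Two databases are \emph{adjacent} if they differ in one record.

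\begin{defn}[Differential Privacy: \citealp{DMNS}]
Probability measures $\{\mu_X: X\in K^n\}$ on a measurable space $\mcY$ satisfy $\ep$-DP if $\mu_X\le e^\ep\mu_{X'}$ for all adjacent $X,X'$.
\end{defn}

\begin{prop}[Exponential Mechanism: \citealp{MT}]\label{prop:em}
Suppose that $0<\int e^{\xi_X}d\nu<\infty$ for all $X$, and that $|\xi_X-\xi_{X'}|\le\ep/2$ holds $\nu$-almost everywhere for each adjacent pair. Then the probability measures $\mu_X\propto e^{\xi_X}\nu$ satisfy $\ep$-DP.
\end{prop}

Any $\ep$-DP mechanism has densities of the form $e^{\xi_X}$, so our question is only meaningful for a class of objectives. We allow all empirical risks.

\begin{defn}[Empirical Risk Mechanism]
An \emph{empirical risk mechanism} specifies, for each $n$, a $\sigma$-finite measure space $(\mcY,\nu)$ and a loss $\ell:K\times\mcY\to\RR$ that is measurable in its second argument. It draws $b$ from
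\[
\mu_X(db)=\exp\Big\{-\sum_{i=1}^n\ell(X_i,b)-A(X)\Big\}\,\nu(db),
\]
where the normalizer $A(X)$ is finite, and it releases a measurable function of $b$. We call it $\ep$-DP if $\{\mu_X\}$ satisfies $\ep$-DP for each $n$.
\end{defn}

All ingredients may depend on $n$, and no smoothness or convexity is assumed. Randomized post-processing is covered by adding an independent coordinate to $\mcY$.

\begin{defn}[Noise]
If $\tilde T$ is released in place of a Hilbert-valued statistic $\hat T$, the \emph{noise} is $Z=\sqrt n(\tilde T-\hat T)$. Consider all sequences of databases whose sizes tend to infinity. The noise is \emph{bounded} if $Z=O_P(1)$ along each of them, and \emph{tight} if the laws of $Z$ are tight along each of them. The mechanism \emph{obeys a CLT} if each has a subsequence along which $Z$ converges in distribution, in the norm topology, to a centered Gaussian.
\end{defn}

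Subsequences are needed because the limiting covariance may depend on the data. By Prokhorov's theorem, a CLT implies tight noise, which in turn implies bounded noise.

\begin{defn}[Gaussian Width]
For a finite set $F\subset\mcH$, let $w(F)=\E\max_{x\in F}\ip Gx$, where $G$ is standard normal on the span of $F$. Let $w(K)$ be the supremum over finite $F\subset K$. We call $K$ a \emph{GB-set} if $w(K)<\infty$. We call it a \emph{GC-set} if $\inf_\Pi w((I-\Pi)K)=0$, where $\Pi$ ranges over finite rank orthogonal projections.
\end{defn}

The names are from \citet{D}, and refer to boundedness and continuity of the isonormal process. We use only the definitions just given. Width is translation invariant and subadditive, and $w(\{x,x'\})=\|x-x'\|/\sqrt{2\pi}$. By Sudakov's inequality, GB-sets are totally bounded. By the Sudakov--Fernique inequality, contractions do not increase width \citep[Chapter 3]{LT}. Applying this in $\mcH\oplus\mcH$ gives
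\begin{equation}\label{eq:sf}
\|a_i-a_k\|\le\|y_i-y_k\|+\|y_i'-y_k'\|\ \text{ for all }i,k
\quad\Longrightarrow\quad
w(\{a_i\})\le\sqrt2\,\big(w(\{y_i\})+w(\{y_i'\})\big).
\end{equation}
Finally, suppose that finite rank projections $\Pi_d$ increase to a projection $\Pi_\infty$ that fixes $K$. If $K$ is a GC-set then $w((I-\Pi_d)K)\to0$, because $\|(\Pi_\infty-\Pi_d)\Pi\|\to0$ for each finite rank $\Pi$.

\section{Exponential Mechanism}\label{s:upper}
In this section we construct the mechanism. Suppose that $w=w(K)<\infty$, and translate so that $0\in K$. Let $D$ be the diameter of $K$, and let $K_0\ni0$ be a countable dense subset. Apply Gram--Schmidt to $K_0$ to obtain $e_1,e_2,\dots$, and use this basis to identify the closed span of $K$ with $\ell^2$ or a Euclidean space. Let $\Pi_d$ keep the first $d$ coordinates.

For a real sequence $b$, put $b(x)=\sum_jb_jx_j$ when the series converges, and $b(x)=0$ otherwise. On $K_0$ this is a finite sum. The output space is the linear space
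\[
\mcY=\{b:|b|_K<\infty\},\qquad |b|_K=\sup_{x,x'\in K_0}b(x-x').
\]
Each $e_j$ is a finite combination of points of $K_0$, so $|b_j|\le c_j|b|_K$ for some constants $c_j$. If $G$ is a sequence of independent standard normals, then $\E|G|_K=2w$. Define
\[
\sigma=\frac{\ep}{24w},\qquad \gamma=\text{the law of }\sigma G,\qquad f(b)=2\,\E|b+\sigma G|_K .
\]
For fixed $x$, the series $b(x)$ converges $\gamma$-almost surely, and $x\mapsto b(x)$ is continuous and linear into $L^2(\gamma)$. Hence, for each $x,x'$ in the closed convex hull of $K$,
\begin{equation}\label{eq:osc}
|b(x)-b(x')|\le|b|_K\qquad\gamma\text{-almost surely}.
\end{equation}
The loss, the base measure and the release are
\begin{equation}\label{eq:mech}
\ell(x,b)=f(b)-b(x),\qquad
\nu=\gamma\text{ restricted to }\mcY_0=\{|b|_K\le\ep/2\},\qquad
\tilde m=\nabla f(b)=\sum_j\partial_jf(b)\,e_j .
\end{equation}
The idea is that a stationary point of the empirical risk satisfies $\nabla f(b)=\bar X$. The fluctuations of $\nabla f(b)$ are governed by the Hessian of $f$, which we now control.

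\begin{lemma}\label{lem:f}
The function $f$ is convex on $\mcY$ and smooth in any finite set of coordinates, and $\|\nabla f\|\le2D$. Moreover,
\begin{enumerate}
\item $f(b)\ge2|b|_K$ and $\int f\,d\gamma\le\ep/4$;
\item $\sum_j\partial_j^2f(b)\le4w/\sigma$;
\item $|\partial_i\partial_jf(b)-\partial_i\partial_jf(b')|\le c\,J(b,b')^{1/4}$, where $J(b,b')=f(b)+f(b')-2f(\frac{b+b'}2)$ and $c$ depends only on $K$ and $\ep$.
\end{enumerate}
\end{lemma}
\begin{proof}
In its first $d$ coordinates, $f$ is a Gaussian convolution of a convex $2D$-Lipschitz function. This gives the smoothness and the gradient bound, and convexity is clear. Part 1 follows from the symmetry of $G$ and from $\int f\,d\gamma=4\sqrt2\,\sigma w<\ep/4$.

Let $u_j(y)$ be the right derivative of $t\mapsto|y+te_j|_K$ at zero, so that $|u_j|\le D$. Then
\begin{equation}\label{eq:hess}
\partial_jf(b)=2\,\E u_j(b+\sigma G),\qquad
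\partial_i\partial_jf(b)=\frac2\sigma\,\E[G_i\,u_j(b+\sigma G)].
\end{equation}
Almost surely $|\cdot|_K$ is differentiable in the first $d$ coordinates at $b+\sigma G$, and there the triangle inequality gives $\sum_{j\le d}G_ju_j\le|\Pi_dG|_K$. Since $\E|\Pi_dG|_K\le2w$, part 2 follows.

For part 3, let $t>0$ and $R_t(y)=|y+te_j|_K+|y-te_j|_K-2|y|_K$. Convexity gives $|y\pm te_j|_K\le|y|_K\pm tu_j(y)+R_t(y)$. We also have $|y+y'|_K\le|y\pm te_j|_K+|y'\mp te_j|_K$. Choosing the sign suitably,
\[
t\,|u_j(y)-u_j(y')|\le|y|_K+|y'|_K-|y+y'|_K+R_t(y)+R_t(y').
\]
Put $y=b+\sigma G$ and $y'=b'+\sigma G$. By part 2, $\E R_t(y)$ and $\E R_t(y')$ are at most $2wt^2/\sigma$. Therefore
\[
\E|u_j(y)-u_j(y')|\le\inf_{t>0}\Big\{\frac{J(b,b')}{2t}+\frac{4wt}\sigma\Big\}=\sqrt{8wJ(b,b')/\sigma}.
\]
Now apply Cauchy--Schwarz in \eqref{eq:hess}, using $|u_j(y)-u_j(y')|\le2D$.
\end{proof}

\begin{thm}[Utility]\label{thm:upper}
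Let $K$ be a GB-set. The mechanism \eqref{eq:mech} satisfies $\ep$-DP, and for all $n$ and all $X\in K^n$,
\[
\E\|\tilde m-\bar X\|^2\le\frac{480\,w(K)^2}{n\ep}.
\]
\end{thm}
\begin{proof}
Put $F(b)=f(b)-b(\bar X)$. By \eqref{eq:osc} and Lemma \ref{lem:f}, $F(b)\ge|b|_K$ almost surely and $\E_\gamma F\le\ep/4$. Let $\mu$ be the probability measure proportional to $e^{-nF}\gamma$, so that $\mu_X=\mu(\cdot\mid\mcY_0)$. Jensen's inequality gives $d\mu/d\gamma\le e^{n\ep/4-nF}$. Since this tilt is a decreasing function of $F$, we also have $\E_\mu F\le\E_\gamma F$. Thus
\begin{equation}\label{eq:trunc}
\E_\mu|b|_K\le\ep/4,\qquad \mu(\mcY_0^c)\le\min\{1/2,\ e^{-n\ep/4}\}.
\end{equation}
In particular $\mu_X$ is well defined. Privacy follows from \eqref{eq:osc} and Proposition \ref{prop:em}.

Let $t$ be finitely supported, and let $\varphi$ be bounded with a bounded derivative in direction $t$. Gaussian integration by parts gives
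\begin{equation}\label{eq:ibp}
\E_\mu\big[(n\,\partial_tF+\sigma^{-2}b(t))\,\varphi\big]=\E_\mu[\partial_t\varphi].
\end{equation}
Take $t=e_j$ and $\varphi=\partial_jF$, and sum over $j\le d$. By Lemma \ref{lem:f},
\[
n\,\E_\mu\sum_{j\le d}(\partial_jF)^2\le\frac{4w}\sigma-\frac1{\sigma^2}\,\E_\mu\sum_{j\le d}b_j\,\partial_jF .
\]
Convexity, $F\ge0$ and Jensen's inequality give, almost surely,
\[
-\sum_{j\le d}b_j\,\partial_jF(b)\le F(b-\Pi_db)\le\E_\gamma[F\mid b_{d+1},b_{d+2},\dots].
\]
The right side tends to $\E_\gamma F$ in $L^1(\gamma)$, by reverse martingale convergence and the zero--one law. It also converges in $L^1(\mu)$, because $d\mu/d\gamma$ is bounded. Since $\nabla F=\tilde m-\bar X$, we conclude that
\[
n\,\E_\mu\|\tilde m-\bar X\|^2\le\frac{4w}\sigma+\frac{\ep}{4\sigma^2}=\frac{240\,w^2}\ep .
\]
By \eqref{eq:trunc}, conditioning on $\mcY_0$ at most doubles this bound.
\end{proof}

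Bounded second moments do not give tightness in infinite dimensions. For a GC-set there is room to magnify the high frequencies before running the mechanism and to shrink them afterwards. This plays the role of the rougher base measure required by \citet{AKRS}.

\begin{thm}[Central Limit Theorem]\label{thm:clt}
Let $K$ be a GC-set. There is an $\ep$-DP empirical risk mechanism for $\bar X$, with loss and base measure not depending on $n$, that obeys a CLT and has $\E\|Z\|^2\le1920\,w(K)^2/\ep$. If the records are iid with mean $m^\star$, then
\[
\sqrt n(\tilde m-m^\star)\overset D\to N_{\mcH}\big(0,\ \Cov(X_1)+\Sigma\big),
\]
where the trace class operator $\Sigma$ depends on their law only through $m^\star$.
\end{thm}
\begin{proof}
\emph{Step 1: linear functionals.} We first study \eqref{eq:mech} on a GB-set, keeping the notation of the previous proof. Let $\Sigma_X=\E_\mu\nabla^2f$. This operator is positive semidefinite, with trace at most $4w/\sigma$.

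Let $q=\partial_i\partial_jf$, let $q_0$ be its median under $\mu$, and fix $\eta>0$. Put $U=\{q\ge q_0+\eta\}$ and $U'=\{q\le q_0\}$. By Lemma \ref{lem:f}, $J\ge a:=(\eta/c)^4$ on $U\times U'$. So, on the linear space where $b(\bar X)$ converges,
\[
e^{-2nF((b+b')/2)}\ge e^{na}\cdot 1_U(b)e^{-nF(b)}\cdot 1_{U'}(b')e^{-nF(b')}.
\]
Gaussian measures are log-concave \citep{Bo}, so they satisfy the Pr\'ekopa--Leindler inequality: if $h,h_1,h_2\ge0$ are measurable and $h(\frac{b+b'}2)^2\ge h_1(b)h_2(b')$, then $(\int h\,d\gamma)^2\ge\int h_1\,d\gamma\int h_2\,d\gamma$. Hence $\mu(U)\mu(U')\le e^{-na}$, and $\mu(U)\le2e^{-na}$. The lower tail is the same. As $q$ is bounded, $\E_\mu|q-\E_\mu q|\to0$ uniformly in $X$.

Fix a finitely supported $t$. Put $\zeta=\ip tZ=\sqrt n\,\partial_tF$ and $\phi(s)=\E_\mu e^{\mathrm is\zeta}$. Apply \eqref{eq:ibp} with $\varphi=e^{\mathrm is\zeta}$, noting that $\E_\mu|b(t)|$ is bounded by \eqref{eq:trunc}. Uniformly in $X$ and $s\in[0,1]$,
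\[
\phi'(s)=-s\,\E_\mu[\partial_t^2f\,e^{\mathrm is\zeta}]+O(n^{-1/2})=-s\ip t{\Sigma_Xt}\phi(s)+o(1).
\]
Solving this equation, and passing from $\mu$ to $\mu_X$ by \eqref{eq:trunc}, gives
\begin{equation}\label{eq:cf}
\sup_{X\in K^n}\big|\E e^{\mathrm i\ip tZ}-e^{-\ip t{\Sigma_Xt}/2}\big|\to0 .
\end{equation}

\emph{Step 2: tightness.} If $\mcH$ is finite dimensional, set $S=I$. Otherwise, fix an orthonormal basis of $\mcH$, and let $Q_d$ delete its first $d$ coordinates. Choose $d_1<d_2<\cdots$ with $w(Q_{d_k}K)\le2^{-k}w(K)$, and set
\[
Sx=x+\sum_{k\ge1}Q_{d_k}x .
\]
The series converges uniformly on $K$, because $0\in K$ and width controls diameter. Subadditivity gives $w(SK)\le2w(K)$. It also gives $w(Q_dSK)\le w(Q_dK)+\sum_kw(Q_{\max(d,d_k)}K)\to0$, so $SK$ is a GC-set. The operator $S$ is diagonal with entries increasing to infinity, so $S^{-1}$ is a compact contraction.

Run \eqref{eq:mech} for the set $SK$ on the records $SX_i$, and apply $S^{-1}$ to the release. The noise is $S^{-1}Z'$, where $\E\|Z'\|^2\le1920\,w(K)^2/\ep$. It is tight because $S^{-1}$ is compact. Every sequence of databases has a subsequence along which $\Sigma_X$ converges entrywise to a trace class $\Sigma'$. By \eqref{eq:cf} and the second moment bound, $\ip t{Z'}$ then converges to $N(0,\ip t{\Sigma't})$ for all $t\in\mcH$. Thus the noise converges to $N_\mcH(0,S^{-1}\Sigma'S^{-1})$.

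\emph{Step 3: iid records.} We rename $SK$ as $K$ and work with the transformed records. We claim that $\Sigma_X$ has a single entrywise limit along all sequences of databases for which $\sqrt n\,h$ stays in a compact set, where $h=\bar X-m^\star$. This suffices. Indeed, $\sqrt n\,h$ converges to $N_\mcH(0,\Cov(X_1))$ and is therefore tight. By the claim and Step 2, the conditional law of the noise converges in probability to a fixed Gaussian. The two terms are then asymptotically independent.

Let $F_\star(b)=f(b)-b(m^\star)$, and let $F_0\in[0,\ep/6]$ be its infimum over finitely supported $b$. Since $K$ is a GC-set, $\E|G-\Pi_dG|_K\to0$. So $F_\star(\Pi_db)\to F_\star(b)$ in probability when $b=sG$ with $s>0$. This has two consequences. First, $F_\star(sG)\ge F_0$ almost surely. Second, for $0<\eta<\ep/2$, the set $U_\eta=\{F_\star<F_0+\eta/2\}$ has $\gamma(U_\eta)>0$. To see this, take $d$ large, require $\Pi_db$ to be close to a near-minimizer, and require the independent tail $b-\Pi_db$ to contribute little. Note that $U_\eta\subset\mcY_0$ almost surely.

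The mechanism has density proportional to $e^{-nF_\star(b)+nb(h)}$ on $\mcY_0$. Jensen's inequality on $U_\eta$ bounds its normalizer below by $\exp\{-n(F_0+\eta/2)-O(\sqrt n)\}$. By compactness we can fix $d$ with $n\sigma^2\|h-\Pi_dh\|^2\le\eta/2$ along the sequence. On $\mcY_0$ we have $nb(\Pi_dh)=O(\sqrt n)$, while $\E_\gamma e^{nb(h-\Pi_dh)}\le e^{n\eta/4}$. Therefore
\[
\mu_X(F_\star>F_0+\eta)\le\exp\{-n\eta/4+O(\sqrt n)\}\to0 .
\]
Now draw $b$ and $b'$ independently for two such databases, both of large size. The law of their midpoint is absolutely continuous with respect to that of $\sigma G/\sqrt2$. Hence $J(b,b')\le F_\star(b)+F_\star(b')-2F_0$, which tends to zero in probability. By part 3 of Lemma \ref{lem:f} and \eqref{eq:trunc}, the corresponding entries of the two operators $\Sigma_X$ differ by $o(1)$. This proves the claim.
\end{proof}

\section{Exponential Mechanism continued: Lower Bounds}\label{s:lower}
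We now show that no other loss or base measure does better. On databases built from finitely many records, an empirical risk mechanism is an exponential family whose natural parameter is the vector of counts. Accuracy forces the log-normalizer to be curved, while privacy bounds its oscillation. We compare the two along a martingale of frequency vectors. The lemma allows nonlinear statistics, which we need for FPCA.

\begin{lemma}\label{lem:lower}
Fix records $x_1,\dots,x_M$, and let $\mcS$ be the simplex of their frequency vectors. Let $T:\mcS\to\RR^d$ be continuously differentiable, with
\[
T'(p)v=\sum_iv_i\,(y_i+r_i(p))\qquad\text{whenever }\sum_iv_i=0 .
\]
Put $w_0=w(\{y_i\})$ and $\omega=\sup_pw(\{r_i(p)\})$. Let $Z=\sqrt n(\tilde T-T(p))$ be the noise of an $\ep$-DP empirical risk mechanism on a database with frequencies $p$. Suppose that the hypothesis below holds for all such databases, for infinitely many $n$.
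\begin{enumerate}
\item If $\E\|Z\|^2\le V$ and $\omega=0$, then $V\ge w_0^2/(2\ep)$.
\item If $P(\|Z\|\le r)\ge1/2$, then $r\sqrt{8\ep}\ge w_0/3-2\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $L>0$, let $\psi(z)=z\,(1+\|z\|^2/L^2)^{-1/2}$. This map has bounded derivatives, $\|\psi(z)\|\le\min(\|z\|,L)$, and its Jacobian is symmetric with
\[
(1+\|z\|^2/L^2)^{-3/2}I\preceq\psi'(z)\preceq I .
\]
We will show that if $\E\psi'(Z)\succeq\beta I$ and $\E\|\psi(Z)\|^2\le V$ for the databases in question, then
\begin{equation}\label{eq:goal}
\beta w_0-2\omega\le\sqrt{2\ep V}.
\end{equation}
For part 1, Jensen's inequality allows $\beta=(1+V/L^2)^{-3/2}$, and we let $L\to\infty$. For part 2, take $L=2r$, $V=4r^2$ and $\beta=\frac12(5/4)^{-3/2}>\frac13$.

\emph{Step 1: privacy bounds the normalizer.} Index $\mu$ and $A$ by the count vector $N$, and let $1_i$ be the $i$th unit vector. For $N$ with total $n-1$, put $\Lambda_{ik}(N)=A(N+1_i)-A(N+1_k)$. With $u=\ell(x_k,\cdot)-\ell(x_i,\cdot)$, privacy says that
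\[
\frac{d\mu_{N+1_i}}{d\mu_{N+1_k}}=e^{u-\Lambda_{ik}(N)}\in[e^{-\ep},e^\ep]\qquad\nu\text{-almost everywhere}.
\]
Integrating this against $\mu_{N'+1_k}$ gives $|\Lambda_{ik}(N')-\Lambda_{ik}(N)|\le\ep$. Subtract a linear function from $A$ so that all $\Lambda_{ik}$ vanish at one fixed $N$. The result changes by at most $\ep$ when a record is replaced. Hence there is a function $\Phi_n$ with values in $[0,\ep]$ such that $n\Phi_n(N/n)$ differs from $A(N)$ by an affine function.

\emph{Step 2: accuracy forces curvature.} Write $\E_p$ for expectation at counts $np$. Put $B_n(p)=\E_p\psi'(Z)$ and $q_{n,j}(p)=\E_p\psi_j(Z)^2$. Extend these functions and $\Phi_n$ from the lattice to step functions on $\mcS$. Along a subsequence they have weak-$*$ limits $B,q_j,\Phi$ in $L^\infty$. Almost everywhere, $\beta I\preceq B\preceq I$, $\sum_jq_j\le V$ and $0\le\Phi\le\ep$. We claim that, as distributions on the relative interior of $\mcS$,
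\begin{equation}\label{eq:dist}
2s\,(BT'v)_j\le\partial_v^2\Phi+s^2q_j\qquad\text{for all }j,\ s>0\text{ and }v\text{ with }\textstyle\sum_iv_i=0 .
\end{equation}
By homogeneity in $(s,v)$ and continuity, it is enough to treat integer vectors $v$.

Let $N=np$ and $p_\pm=p\pm v/n$. The Hellinger affinity of $\mu_{N+v}$ and $\mu_{N-v}$ is exactly $e^{-\kappa/2}$, where
\[
\kappa=A(N+v)+A(N-v)-2A(N)=n\,[\Phi_n(p_+)+\Phi_n(p_-)-2\Phi_n(p)].
\]
So $\int(\sqrt{d\mu_{N+v}}-\sqrt{d\mu_{N-v}})^2\le\kappa$. Let $\chi_p=\psi_j(\sqrt n(\tilde T-T(p)))$. Cauchy--Schwarz and $xy\le x^2+y^2/4$ give
\[
s\sqrt n\,(\E_{p_+}\chi_p-\E_{p_-}\chi_p)\le n\kappa+\frac{s^2}2\,(\E_{p_+}\chi_p^2+\E_{p_-}\chi_p^2).
\]
Multiply by a smooth $\pi\ge0$ with compact support in the relative interior, and form the Riemann sum over the lattice. Summation by parts shows that the term $n\kappa$ converges to $\int\Phi\,\partial_v^2\pi$. Since $\chi_p=\chi_{p_\pm}+O(n^{-1/2})$ uniformly, the last term converges to $s^2\int\pi q_j$. After shifting the index of summation, the summand on the left is
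\[
s\sqrt n\,\E_p[\pi(p_-)\chi_{p_-}-\pi(p_+)\chi_{p_+}]=2s\,\pi(p)\,(B_n(p)T'(p)v)_j+o(1),
\]
uniformly in $p$, by Taylor's theorem. This proves \eqref{eq:dist}.

\emph{Step 3: the martingale.} For $z\in\RR^d$, let $\iota(z)$ be the first index that maximizes $\ip{y_i}z$. With $G$ standard normal in $\RR^d$ and $0\le t<1$, define
\[
p_i(t,z)=P\big(\iota(z+\sqrt{1-t}\,G)=i\big).
\]
If $W$ is Brownian motion in $\RR^d$, then $p(t,W_t)$ is a martingale in $\mcS$. For any vectors $a_i\in\RR^d$, the Jacobian of $z\mapsto\sum_ip_i(t,z)a_i$ is $\E[a_\iota G^\top]/\sqrt{1-t}$, where $\iota=\iota(z+\sqrt{1-t}\,G)$. Call this matrix $\Theta(t,z)$ when $a_i=y_i$. It is the Hessian of the convex function $z\mapsto\E\max_i\ip{y_i}{z+\sqrt{1-t}\,G}$. Hence $\Theta\succeq0$, and the semigroup property gives
\[
\E\tr\Theta(t,W_t)=\tr\Theta(0,0)=\E\ip G{y_{\iota(G)}}=w_0 .
\]

Fix $\tau\in(0,1)$. Put $\hat p=(1-\tau)p+\tau(1/M,\dots,1/M)$ and $v_j=\partial\hat p/\partial z_j$. For almost every $p'\in\mcS$ and all $(t,z)$,
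\begin{equation}\label{eq:trace}
\begin{aligned}
\sum_j\big(B(p')T'(p')v_j\big)_j
&=(1-\tau)\Big[\tr(B(p')\Theta)+\frac{\E\ip G{B(p')r_\iota(p')}}{\sqrt{1-t}}\Big]\\
&\ge(1-\tau)\Big[\beta\tr\Theta-\frac\omega{\sqrt{1-t}}\Big],
\end{aligned}
\end{equation}
because the contraction $B(p')$ does not increase width.

The range of $\hat p$ lies in a compact subset of the relative interior of $\mcS$. Convolve \eqref{eq:dist} with a smooth probability kernel of small support, and let $\bar\Phi\in[0,\ep]$ be the smoothed $\Phi$. The inequality now holds pointwise near that subset, for every direction. Evaluate it at $\hat p(t,z)$ in the direction $v_j(t,z)$, sum over $j$, and use \eqref{eq:trace}:
\[
2s(1-\tau)\Big[\beta\tr\Theta(t,z)-\frac\omega{\sqrt{1-t}}\Big]\le\sum_j\bar\Phi''(\hat p)[v_j,v_j]+s^2V .
\]
Set $z=W_t$, take expectations, and integrate over $[0,t_1]$ with $t_1<1$. By It\^o's formula, the first term on the right contributes $2\,\E[\bar\Phi(\hat p(t_1,W_{t_1}))-\bar\Phi(\hat p(0,0))]\le2\ep$. Letting $t_1\to1$ and $\tau\to0$ gives $2s(\beta w_0-2\omega)\le2\ep+s^2V$. Optimizing over $s$ yields \eqref{eq:goal}.
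\end{proof}

To apply the lemma we need two observations. Let $Q_d$ delete the first $d$ coordinates in an orthonormal basis of $\mcH$.
\begin{enumerate}
\item[(B)] If the noise is bounded, there is an $r$ such that $P(\|Z\|\le r)\ge1/2$ for all sufficiently large databases.
\item[(T)] If the noise is tight and $r>0$, then $P(\|Q_dZ\|\le r)\ge1/2$ for all sufficiently large $d$ and all sufficiently large databases.
\end{enumerate}
If either statement failed, a diagonal choice of databases would give a sequence that violates its hypothesis.

\begin{thm}[Characterization]\label{thm:main}
Every $\ep$-DP empirical risk mechanism for $\bar X$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{X\in K^n}n\,\E\|\tilde m-\bar X\|^2\ge\frac{w(K)^2}{2\ep}.
\]
Such a mechanism with bounded noise exists if and only if $K$ is a GB-set. One with tight noise exists if and only if one obeying a CLT exists, and this holds if and only if $K$ is a GC-set.
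\end{thm}
\begin{proof}
Existence is given by Theorems \ref{thm:upper} and \ref{thm:clt}. For the converse, take any $x_1,\dots,x_M\in K$ and an orthogonal projection $Q$. Apply Lemma \ref{lem:lower} with $y_i=Qx_i$, $T(p)=\sum_ip_iy_i$ and $r_i=0$. Let $\tilde T$ be the projection of $Q\tilde m$ onto the span of the $y_i$, which can only reduce the error. With $Q=I$, part 1 gives the displayed bound. Part 2 and (B) give $w(K)\le9r\sqrt\ep<\infty$ when the noise is bounded. With $Q=Q_d$, part 2 and (T) give $\limsup_dw(Q_dK)\le9r\sqrt\ep$ for every $r>0$ when the noise is tight.
\end{proof}

\begin{example}
An ellipsoid with semi-axes $a_j$ has $w(K)^2$ of order $\sum_ja_j^2$. It is a GB-set, and a GC-set, exactly when this sum is finite. The penalized mean of \citet{AKRS} is $C(C+\lambda I)^{-1}\bar X$, for records in the unit ball and fixed $\lambda>0$. This is a mean of records in an ellipsoid with semi-axes $c_j/(c_j+\lambda)$, where the $c_j$ are the eigenvalues of $C$. Their mechanism requires $C$ to be trace class. By Theorem \ref{thm:main}, some loss gives a CLT for this estimator if and only if $C$ is Hilbert--Schmidt.
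\end{example}

\begin{example}\label{ex:besov}
Let $(e_j)$ be an orthonormal basis and $K=\{x:\sum_jj^a|x_j|\le1\}$, with $0<a\le1/2$. In a wavelet basis this is a Besov ball of type $B^{a+1/2}_{1,1}$, a standard model for curves with spikes. It is a GC-set, since $\E\sup_{j>d}j^{-a}|G_j|\to0$. However, a covariance $\Sigma$ whose Cameron--Martin unit ball contains $K$ has $\ip{e_j}{\Sigma e_j}\ge j^{-2a}$, so it is not trace class. The noise-adding mechanisms cited in the introduction cannot release $\bar X$ here without smoothing it, while Theorem \ref{thm:clt} gives a CLT centered at $\bar X$.
\end{example}

\begin{example}\label{ex:general}
The obstruction belongs to empirical risks and not to $\ep$-DP itself. The ellipsoid with $a_j=(j\log(j+1))^{-1/2}$ is not a GB-set, so every $\ep$-DP empirical risk mechanism has unbounded noise. Now put $s_n=\sum_{j\le n}a_j$, and release the first $n$ coordinates of $\bar X$ with independent Laplace noise of scales $2\sqrt{a_js_n}/(n\ep)$. This is $\ep$-DP by Cauchy--Schwarz. Its mean squared error is at most $a_{n+1}^2+8s_n^2/(n\ep)^2=O(1/(n\log n))$, so its noise tends to zero.
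\end{example}

\section{DP Functional Principal Components}\label{s:pca}
In this section $K$ lies in the unit ball, and operators carry the Hilbert--Schmidt norm. Let $\hat P$ be the projection onto the first $k$ eigenfunctions of $C_X=n^{-1}\sum_iX_i\otimes X_i$, and let $Z=\sqrt n(\tilde P-\hat P)$. Privacy is required for all databases. Statements about the noise refer only to databases whose eigenvalues satisfy $\lambda_k-\lambda_{k+1}\ge g$, for a fixed $g>0$.

\begin{thm}\label{thm:pca1}
If $K$ is a GB-set, there is an $\ep$-DP empirical risk mechanism that releases a rank $k$ projection with $\E\|Z\|^2\le c\,w(K)^2/(\ep g^2)$, where $c$ is universal. If $K$ is a GC-set, it can be chosen to obey a CLT.
\end{thm}
\begin{proof}
The operator $C_X$ is a mean of records in $K^\otimes=\{x\otimes x:x\in K\}$. The map $x\mapsto x\otimes x$ is $2$-Lipschitz on $K$, so $w(K^\otimes)\le2w(K)$. Put $\Pi_d=I-Q_d$ and $\rho_d=\sup_K\|Q_dx\|$, which tends to zero by total boundedness. The increments of
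\[
x\otimes x-\Pi_dx\otimes\Pi_dx=Q_dx\otimes x+\Pi_dx\otimes Q_dx
\]
are at most $2\|Q_d(x-x')\|+2\rho_d\|x-x'\|$. By \eqref{eq:sf}, $K^\otimes$ is a GC-set whenever $K$ is.

Let $\tilde C$ be the release of Theorem \ref{thm:upper} or \ref{thm:clt} for $K^\otimes$. Let $\tilde P$ maximize $\ip{\tilde C_+}P$ over rank $k$ projections, where $\tilde C_+$ is the positive part of $\tilde C$. Both $\tr(\hat P(I-\tilde P))$ and $\tr((I-\hat P)\tilde P)$ equal $\|\tilde P-\hat P\|^2/2$. Hence
\[
\frac g2\|\tilde P-\hat P\|^2\le\ip{C_X}{\hat P-\tilde P}\le\ip{C_X-\tilde C_+}{\hat P-\tilde P}\le\|\tilde C-C_X\|\,\|\tilde P-\hat P\|,
\]
which gives the bound. The operators $C_X$ lie in a compact set, so they converge along subsequences. By the Riesz formula, the spectral projection is continuously differentiable near any limit, since the limit has gap at least $g$. The CLT follows from the delta method.
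\end{proof}

One might hope that a single component is easier to release than the whole operator. The next result shows that the criteria are the same.

\begin{thm}\label{thm:pca2}
Let $K$ be convex and symmetric about the origin, let $k=1$, and let $g<\sup_K\|x\|^2/8$. If an $\ep$-DP empirical risk mechanism for $\hat P$ has bounded noise, then $K$ is a GB-set. If it has tight noise, then $K$ is a GC-set.
\end{thm}
\begin{proof}
Choose $ae\in K$ with $\|e\|=1$, $a>0$ and $a^2/8\ge g$. It is enough to prove the conclusions for $K^\perp=(I-e\otimes e)K$. Put $\delta=1/20$. By convexity and symmetry, $\frac a2(e+\delta y)\in K$ for every $y\in K^\perp$.

Take $y_1,\dots,y_M\in K^\perp$, and consider databases made of the corresponding records, with frequencies $p$. With $m=\sum_ip_iy_i$ and $R=\sum_ip_i\,y_i\otimes y_i$,
\[
4a^{-2}C_X=e\otimes e+\delta(m\otimes e+e\otimes m)+\delta^2R .
\]
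The top eigenvalue $\lambda$ of this operator lies in $[1,1+\delta^2]$, and the second is at most $\delta^2$. So the gap condition holds. The top eigenvector is $e+\delta T$, where $T=T(p)$ is smooth, lies in the span of the $y_i$, and satisfies
\[
\lambda=1+\delta^2\ip mT,\qquad\lambda T=m+\delta^2RT,\qquad\|T\|\le2 .
\]
Differentiating gives $T'(p)v=\sum_iv_ih_i$, where
\begin{equation}\label{eq:infl}
\lambda h_i=y_i+\delta^2\ip{y_i}T(y_i-T)+\delta^2(Rh_i-\ip m{h_i}T).
\end{equation}
It follows that $(1-3\delta^2)\|h_i-h_l\|\le(1+8\delta^2)\|y_i-y_l\|$, so $\|h_i-h_l\|\le2\|y_i-y_l\|$.

Let $Q$ be an orthogonal projection with $Qe=0$, and put $\rho=\sup_{K^\perp}\|Qy\|\le1$. Then $\|QR\|\le\rho$ and $\|QT\|\le2\rho$. By \eqref{eq:infl}, the vectors $r_i=Q(h_i-y_i)$ satisfy
\[
\|r_i-r_l\|\le3\delta^2\|Q(y_i-y_l)\|+12\delta^2\rho\,\|y_i-y_l\| .
\]
We apply part 2 of Lemma \ref{lem:lower} to $QT$, bounding $\omega$ by \eqref{eq:sf}. If a release $\tilde T$ has $P(\sqrt n\|Q(\tilde T-T)\|\le r)\ge1/2$ for all large databases of this form, then
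\begin{equation}\label{eq:pcabound}
0.3\,w(\{Qy_i\})-0.1\,\rho\,w(\{y_i\})\le r\sqrt{8\ep}.
\end{equation}

Define $\tilde T$ by $\tilde Pe=\tilde\alpha(e+\delta\tilde T)$, where $\tilde\alpha=\ip e{\tilde Pe}$, and set $\tilde T=0$ if $\tilde\alpha=0$. When $\tilde\alpha\ne0$,
\begin{equation}\label{eq:transfer}
\tilde\alpha\delta\sqrt n(\tilde T-T)=Ze-\ip e{Ze}(e+\delta T).
\end{equation}
Suppose that $Z$ is bounded. Since $\ip e{\hat Pe}\ge0.99$, we have $\tilde\alpha\ge1/2$ with probability tending to one. So $\sqrt n(\tilde T-T)$ is bounded along all sequences of these databases, with any choice of the $y_i$. By (B) and \eqref{eq:pcabound} with $Q=I-e\otimes e$, the set $K^\perp$ is a GB-set.

Suppose next that $Z$ is tight. Then $K^\perp$ is a GB-set, so $T$ ranges over a relatively compact set, and \eqref{eq:transfer} shows that $\sqrt n(\tilde T-T)$ is tight. Take $Q=Q_d$ in a basis whose first vector is $e$. As $d\to\infty$ we have $\rho\to0$, and (T) lets us take $r$ arbitrarily small. Thus \eqref{eq:pcabound} gives $w(Q_dK^\perp)\to0$.
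\end{proof}

\section{Discussion}\label{s:disc}
We determined when the exponential mechanism, built on an empirical risk, can obey a CLT in a Hilbert space. The answer depends on the set of records only through the Gaussian process that it indexes. The same process supplies the base measure, the loss and the lower bound.

The results have limits. The constants $1/2$ and $480$ are far apart, and we have not tried to optimize them. The lower bounds are asymptotic in $n$ and concern worst-case databases, so a narrow model for the population may allow less noise. The converse for FPCA covers only the first component and convex symmetric sets.

Two questions seem natural. First, what replaces $w(K)$ when the records are rough but their mean is known to lie in a smaller, smoother set? Second, how fast can the mechanism \eqref{eq:mech} be sampled? It is log-concave, and its gradient is an average of solutions to linear problems over $K$, but we have not analyzed a sampler that preserves $\ep$-DP exactly.

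\end{document}
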